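# How Much Do They Have in Common? Tight Bounds for Verifying Optimal Contrastive ABox Explanations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contrastive ABox explanation tells why a knowledge base entails C(a) but not C(b). Koopmann, Mahmood, Ngonga Ngomo and Tiwari introduced these explanations with three optimality criteria, and left open the complexity of verifying subset-maximal commonality in EL⊥. We show that this problem is ExpTime-complete, and coNP-complete if fresh individuals are excluded. More generally, we determine the combined and data complexity of all three criteria, under inclusion and cardinality, for EL, EL⊥, ALC and ALCI. Under standard complexity assumptions, some of the results correct published bounds. With fresh individuals, commonality-maximality and conflict-minimality are NExpTime-complete in ALC and ALCI. Subset difference-minimality in EL⊥, previously reported to be tractable, is coNP-complete.

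## 1 Introduction

Answers derived from a description logic (DL) knowledge base (KB) can be traced back to the axioms and data behind them. *Justifications* do this for entailments that hold [10], while *abduction* proposes additions that would produce a missing entailment [5]. Building on Lipton [7], Koopmann et al. [6] combined the two into *contrastive ABox explanations* (CEs), which explain why a *fact* individual belongs to a concept and a *foil* individual does not. A CE records what the foil already has (the *commonality*), what it lacks (the *difference*), and which data would have to be withdrawn (the *conflict*).

As an illustration, consider a fellowship scheme with the TBox

- (a) ∃mentor.Senior ⊑ Eligible,
- (b) ∃mentor.Eligible ⊑ Eligible,
- (c) Senior ⊓ ∃mentor.Senior ⊑ ⊥,

and the assertions (1) mentor(ann, carl), (2) Senior(carl) and (3) Senior(ben). Why is Ann eligible while Ben is not? One answer is that Carl does not mentor Ben. It uses (2), but by (c) it cannot keep (3). Another answer is that Ann does not mentor Ben. This one is compatible with all three assertions, at the price of a longer chain of mentors. Keeping an assertion in the commonality is thus a consistency requirement that can force a detour. We show that such detours can be exponentially long.

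The main theoretical result of [6] classifies the complexity of verifying that a CE is optimal, with one case left open. Later work by Mahmood et al. [8] uses a different notion of contrastive explanation. Our methods draw on query emptiness [1] and signature-based abduction [5], which [6] applied to conflicts. We also use the difficulty of deciding whether an axiom or assertion belongs to some justification, a problem studied in [3, 4, 9].

**Contributions.** Table 1 gives an overview.

1. We settle the open case: subset commonality-maximality in EL⊥ is ExpTime-complete, and coNP-complete without fresh individuals. Commonality-maximal CEs may need exponential size.
2. We prove matching bounds for all other cases. Four differ from those stated in [6], and Sections 4–6 explain why.
3. We determine the data complexity of every case, which [6] does not consider.
4. We show that the combined bounds for EL⊥, ALC and ALCI survive three natural changes to the definition of a CE.

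| optimality | fresh ind. | EL | EL⊥ | ALC, ALCI |
|---|---|---|---|---|
| diff-min | yes or no | coNP | **coNP**ᵃ | ExpTime |
| conf-min | yes | trivial | ExpTime | **NExpTime**ᵇ |
| conf-min | no | trivial | coNP | ExpTime |
| com-max | yes | coNP | **ExpTime**ᶜ | **NExpTime**ᵈ |
| com-max | no | coNP | coNP | ExpTime |
| data complexity of all non-trivial cases | yes or no | **coNP** | **coNP** | **Π₂ᵖ** |

*Table 1: Complexity of verifying optimality. Each class is a completeness result for both ⊆ and ≤. The entries in [6] are: (a) in P for ⊆; (b) coNExpTime-complete; (c) open for ⊆, coNP-complete for ≤; (d) ExpTime-complete.*

Complete proofs are in the appendix. They also cover the entries that agree with [6], for which we claim no novelty.

## 2 Description Logics

We use standard syntax and semantics [2], without the unique name assumption. EL concepts are built from concept names and ⊤ using ⊓ and ∃r. EL⊥ adds ⊥, ALC adds ¬, and ALCI adds inverse roles. The constructors ⊔ and ∀ are abbreviations. A TBox 𝒯 is a finite set of concept inclusions (GCIs). An ABox is a finite set of assertions X(e) and r(e,f), with X a concept name and r a role name. We write sig(ℬ) for the concept and role names in an ABox ℬ, and call ℬ *consistent* if it has a common model with the TBox at hand.

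An ABox 𝒥 is a *justification* for C(a) if 𝒯,𝒥 ⊨ C(a) and no proper subset has this property. Entailment and consistency are in P for EL⊥, and in ExpTime for ALCI. For a fixed ALCI TBox and concept, entailment is in coNP. Satisfiability of ALC TBoxes is ExpTime-hard.

Models of a TBox are closed under disjoint union. We need two further standard facts. Call a concept name an *input name* of 𝒯 if it occurs only on left-hand sides, and there only under ⊓ and ∃.

- **F1.** If 𝒯,ℬ ⊨ C(e) and h maps individuals to individuals, then 𝒯,h(ℬ) ⊨ C(h(e)).
- **F2.** Every consistent ℬ has a *faithful* model. In it, different individuals denote different elements, roles connect two individuals only as asserted, and input names hold only where asserted.

## 3 Contrastive Explanations

We recall the framework of [6]. A *contrastive problem* (CP) is a tuple ⟨⟨𝒯,𝒜⟩,C,a,b⟩ with 𝒯,𝒜 ⊨ C(a) and 𝒯,𝒜 ⊭ C(b). Let Ind consist of a, b and the individuals of 𝒜. All other individuals are *fresh*. A *pattern* q(**x**) is a finite set of atoms, that is, assertions over variables **x**. Substituting individuals **c** for **x** gives the ABox q(**c**).

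**Definition 1** ([6]). A *syntactic CE* is a tuple E = ⟨q_com(**x**), q_diff(**x**), **c**, **d**, 𝒞⟩ such that, for q = q_com ∪ q_diff:

- **C1** 𝒯,q(**c**) ⊨ C(a) and 𝒯,q(**d**) ⊨ C(b);
- **C2** q(**c**) ⊆ 𝒜;
- **C3** q_com(**d**) ⊆ 𝒜;
- **C4** q(**c**) is a justification for C(a);
- **C5** 𝒞 ⊆ 𝒜 is ⊆-minimal such that (𝒜∖𝒞) ∪ q(**d**) is consistent.

In a *semantic* CE, the assertions in C2 and C3 need only be entailed by ⟨𝒯,𝒜⟩. CEs are syntactic unless stated otherwise. We have phrased C4 as it is explained in [6, Sec. 3]. Section 7 treats other readings.

Write 𝒥_E = q(**c**), ℋ_E = q(**d**), com(E) = q_com(**d**), diff(E) = q_diff(**d**) and conf(E) = 𝒞. Note that ℋ_E is consistent and contained in 𝒜 ∪ diff(E).

### 3.1 Optimality Criteria

**Definition 2** ([6]). A CE E is *difference-minimal* if no CE E′ has diff(E′) smaller than diff(E). It is *conflict-minimal* if no conf(E′) is smaller than conf(E), and *commonality-maximal* if no com(E′) is larger than com(E). Sets are compared by inclusion (⊆) or by cardinality (≤).

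**Decision Problems.** *Verification* asks whether a given CE for a given CP is optimal. When fresh individuals are excluded, this applies to both E and E′. For *data complexity*, 𝒯 and C are fixed.

**Theorem 3.** *Verification has the complexities shown in Table 1, for both ⊆ and ≤.*

Theorems 7, 11, 12 and 14 together prove this.

### 3.2 Explanations as Pairs of ABoxes

Every CE satisfies sig(𝒥_E) = sig(ℋ_E). The shared pattern imposes no further constraint on these two ABoxes.

**Lemma 4.** *Let 𝒥 ⊆ 𝒜 be a justification for C(a), and let ℱ ⊆ 𝒜. Let ℋ be an ABox with sig(ℋ) = sig(𝒥) such that 𝒯,ℋ ⊨ C(b) and ℋ ∪ (𝒜∖ℱ) is consistent. Then some CE E has 𝒥_E = 𝒥, ℋ_E = ℋ, com(E) = ℋ ∩ 𝒜, diff(E) = ℋ∖𝒜 and conf(E) ⊆ ℱ.*

This gives upper bounds whenever ℋ can be kept small.

**Lemma 5.** *Consider difference-minimality, or any criterion without fresh individuals. Verification is in coNP for EL⊥. For ALCI it is in ExpTime, and in Π₂ᵖ in data complexity. For EL, commonality-maximality is in coNP even with fresh individuals.*

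Lemma 4 also shows that Definition 1 tolerates redundant and disconnected atoms. The next notions let us prove that our main lower bounds do not depend on this.

**Definition 6.** A *weak CE* satisfies Definition 1 except possibly C4. A CE is *anchored* if some variable x₀ is sent to a by **c** and to b by **d**, and 𝒯,q(**x**) ⊨ C(x₀) when variables are read as individuals. An anchored CE E is *tight* if ℋ_E is a justification for C(b), different atoms have different instances under **d**, and diff(E) ∩ 𝒜 = ∅.

A reduction to verification is *robust* if the CE E that it produces is tight, and some tight CE improves on E whenever some weak CE does.

## 4 Difference-Minimal Explanations

Theorem 11 of [6] states that subset difference-minimal CEs can be verified and computed in polynomial time with an entailment oracle. Its procedure selects one consistent part of a structure containing all candidates, and minimizes the difference within that part. However, a smaller difference may need another consistent part, and finding that part is hard.

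**Theorem 7.** *Verifying difference-minimality is coNP-complete for EL and EL⊥, and ExpTime-complete for ALC and ALCI. Unless P = NP, a subset difference-minimal CE cannot be computed in polynomial time for EL or EL⊥.*

In the reduction for EL⊥, the foil satisfies one concept name for every literal of a formula. An assertion that every CE must add makes complementary literals clash. A CE that adds nothing else must then select a satisfying assignment as its commonality.

## 5 Conflict-Minimal Explanations

An *abduction problem* ⟨𝒯₀,Σ,G(b)⟩ consists of a TBox, a finite set Σ of concept and role names, and a concept assertion. A *hypothesis* is an ABox 𝒲 over Σ that is consistent with 𝒯₀ and satisfies 𝒯₀,𝒲 ⊨ G(b). Absence of a hypothesis is known as instance query emptiness. We use the following published results.

**Theorem 8** ([1]; [5, Thm. 1]). *Deciding that an abduction problem has no hypothesis is ExpTime-hard for EL⊥ and NExpTime-hard for ALC. There are EL⊥ abduction problems of size polynomial in n that have hypotheses, all of them with at least 2ⁿ − 1 assertions.*

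The following reduction serves both this section and the next.

**Lemma 9.** *From an EL⊥ or ALC abduction problem, one can compute in polynomial time a CP in the same DL, an assertion α in its ABox 𝒜, and a tight CE E without fresh individuals, such that com(E) = 𝒜∖{α}, conf(E) = {α}, and:*

1. *If a hypothesis exists, then some tight CE has commonality 𝒜 and empty conflict. It needs no fresh individuals if the hypothesis mentions no individual other than b.*
2. *If a weak CE E′ has commonality 𝒜 or empty conflict, then ℋ_E′ contains a hypothesis.*

We take two devices from [6, Lemma 16]: a concept name that records violations of 𝒯₀, and a fact individual that carries all of Σ. We add a concept that makes every assertion about the fact necessary, so that C4 holds whatever the hypothesis is. We also make α usable in the commonality, where it forbids violations at the foil.

For upper bounds, we adapt the type-based ABoxes of [1, 5, 6] so that they contain a prescribed commonality.

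**Lemma 10.** *With fresh individuals, verifying conflict-minimality or commonality-maximality is in ExpTime for EL⊥ and in NExpTime for ALCI. In data complexity, it is in coNP and Π₂ᵖ, respectively.*

**Theorem 11.** *Verifying conflict-minimality is ExpTime-complete for EL⊥ and NExpTime-complete for ALC and ALCI. Without fresh individuals, it is coNP-complete and ExpTime-complete, respectively. In EL, every CE is conflict-minimal.*

The class coNExpTime given in [6, Thm. 18] belongs to the complementary problem, which asks whether a better CE exists.

## 6 Commonality-Maximal Explanations

In Lemma 9, the only way to enlarge com(E) is to add α. Maximizing commonality is therefore as hard as abduction, even though arbitrary conflicts are permitted.

**Theorem 12.** *Verifying commonality-maximality is coNP-complete for EL, ExpTime-complete for EL⊥, and NExpTime-complete for ALC and ALCI. Without fresh individuals, it is coNP-complete for EL and EL⊥, and ExpTime-complete for ALC and ALCI.*

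The upper bounds of [6, Thm. 20] are stated without excluding fresh individuals, and rest on searching through CEs of polynomial size. Condition C2 bounds the size of q(**c**), but not that of q(**d**). The gap can be exponential.

**Corollary 13.** *There are EL⊥ CPs of size polynomial in n for which, with fresh individuals allowed, every commonality-maximal CE has at least 2ⁿ − 1 atoms.*

## 7 Fixed TBoxes and Other Variants

Fixing 𝒯 and C removes the exponential growth, but C4 remains a source of hardness. The foil may use a name only if some justification for the fact uses it.

**Theorem 14.** *In data complexity, verification is coNP-complete for EL and EL⊥, and Π₂ᵖ-complete for ALC and ALCI. This holds with and without fresh individuals, for all criteria except conflict-minimality in EL.*

One may wish to exclude disconnected explanations, or to read C4 as referring to both entailments in C1. This suggests three separate variants of syntactic CEs.

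- **V1** CEs must be anchored.
- **V2** C4 is replaced by: no q′ ⊆ q with q′(**c**) ⊊ q(**c**) satisfies C1.
- **V3** C4 is replaced by: no q′ ⊊ q satisfies C1.

**Theorem 15.** *Table 1 also holds for semantic CEs. Its combined complexity entries for EL⊥, ALC and ALCI also hold under each of V1–V3.*

The EL column does depend on the reading of C4. Under V2 or V3, subset difference-minimality in EL is in P (Appendix E).

## 8 Conclusion and Future Work

We completed and corrected the complexity classification for verifying optimal CEs. In EL⊥, ALC and ALCI, maximizing commonality has the same complexity as minimizing conflicts, and minimizing differences is intractable unless P = NP. We have not classified EL or data complexity under V1–V3. It would also be useful to identify classes of TBoxes for which greedy minimization of differences is exact.

## A Omitted Proof Details

**Proof of F1 and F2.** For F1, a model of h(ℬ) becomes a model of ℬ when each individual e is reinterpreted as h(e).

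For F2, start with any model. Give each individual a new element that copies the concept memberships of its old denotation, and its edges to and from old elements. Between new elements, add exactly the asserted edges. Mapping copies to their originals, and old elements to themselves, is a bisimulation for roles and their inverses. So the result is a model. Shrinking the input names to their asserted instances only shrinks left-hand sides. ∎

**Proof of Lemma 4.** A *link* is a pair (α,β) of assertions with the same concept or role name, where α ∈ 𝒜. As in the super-structure of [6], we use variables x[e,f] indexed by pairs of individuals, always including x[a,b]. The vector **c** sends x[e,f] to e, and **d** sends it to f. The link (X(e),X(f)) defines the atom X(x[e,f]). The link (r(e,e′),r(f,f′)) defines r(x[e,f],x[e′,f′]). The atom of (α,β) goes into q_com if β ∈ 𝒜, and into q_diff otherwise.

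Apply this to the set 𝒥⊗ℋ of all links in 𝒥 × ℋ. Since the signatures agree, q(**c**) = 𝒥 and q(**d**) = ℋ, so C1–C4 hold. For C5, choose a minimal 𝒞 ⊆ ℱ such that ℋ ∪ (𝒜∖𝒞) is consistent. ∎

**Proof of Lemma 5.** To refute optimality of E, guess 𝒥, ℋ and ℱ. Check the conditions of Lemma 4, and check that ℋ∖𝒜, ℱ or ℋ ∩ 𝒜, as appropriate, improves on E. This takes polynomially many entailment and consistency tests.

If E′ improves on E, the guess (𝒥_E′, ℋ_E′, conf(E′)) succeeds. For differences, |ℋ_E′| ≤ |𝒜| + |diff(E)|. Without fresh individuals, ℋ_E′ is an ABox over Ind and sig(𝒜). In both cases the guess has polynomial size.

For commonality in EL, let ℋ consist of all assertions of 𝒜 over sig(𝒥_E′), together with a copy of 𝒥_E′ in which b replaces a. This ABox has polynomial size and the right signature, and it contains com(E′). It entails C(b) by F1, and consistency is automatic. ∎

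## B Difference-Minimal Explanations

**Proof of Theorem 7.** Membership follows from Lemma 5. Hardness for EL is shown in Appendix D. Here we give robust reductions for EL⊥ and ALC. They work for both ⊆ and ≤, and use no fresh individuals.

*The case of EL⊥.* Let φ be a CNF with clauses c₁,…,c_m, where m ≥ 1. Encoding clauses as in the proof of [6, Thm. 19], let 𝒯 consist of

- X_ℓ ⊑ K_j for each literal ℓ ∈ c_j,
- K₁ ⊓ … ⊓ K_m ⊑ G and Y ⊑ G,
- P ⊓ X_v ⊓ X_¬v ⊑ ⊥ for each variable v.

Set C = P ⊓ ∃t.G and

𝒜 = {P(a), t(a,a′), Y(a′), t(b,b)} ∪ {X_ℓ(a′), X_ℓ(b) | ℓ a literal over the variables of φ}.

This is a CP. Let

E = ⟨{t(x,y)}, {P(x), Y(y)}, ⟨a,a′⟩, ⟨b,b⟩, {X_v(b) | v a variable}⟩.

The conflict set removes exactly one member of each clashing pair. Hence E is a tight CE, with difference {P(b), Y(b)}.

By F2, every weak CE E′ has P(b) ∈ ℋ_E′, and thus P(b) ∈ diff(E′). So E′ improves on E exactly if diff(E′) = {P(b)}. In that case ℋ_E′ ⊆ 𝒜 ∪ {P(b)}. Let L = {ℓ | X_ℓ(b) ∈ ℋ_E′}. By consistency, L has no complementary pair. The only available t-successor of b is b, so G(b) must be derived, and L meets every clause. Hence φ is satisfiable.

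Conversely, take a satisfying assignment and a minimal set L of its true literals that meets every clause. Then

⟨{t(x,y)} ∪ {X_ℓ(y) | ℓ ∈ L}, {P(x)}, ⟨a,a′⟩, ⟨b,b⟩, 𝒞⟩

is a tight CE with difference {P(b)}, where 𝒞 contains X_ℓ(b) for the false literals ℓ.

It also follows that any difference-minimal CE has difference {P(b)} exactly if φ is satisfiable. Computing one therefore decides satisfiability.

*The case of ALC.* Given a TBox 𝒯₀, take new names N, P, Y, Z. Let 𝒯 contain D ⊑ D′ ⊔ Z for each D ⊑ D′ in 𝒯₀, and ∃r.Z ⊑ Z for each role r of 𝒯₀. Making Z universal satisfies 𝒯. A model of 𝒯₀ gives a model of 𝒯 with Z empty. In a model of 𝒯, the elements outside Z, if there are any, form a model of 𝒯₀. So 𝒯 ⊨ ⊤ ⊑ Z exactly if 𝒯₀ is unsatisfiable.

Set 𝒜 = {P(a), Y(a), N(a), N(b)}, C = P ⊓ (Y ⊔ (N ⊓ Z)) and E = ⟨∅, {P(x), Y(x)}, ⟨a⟩, ⟨b⟩, ∅⟩. Again E is tight, and a better weak CE must have difference {P(b)}. If 𝒯₀ is satisfiable, then 𝒜 ∪ {P(b)} does not entail C(b), so there is none. Otherwise ⟨{N(x)}, {P(x)}, ⟨a⟩, ⟨b⟩, ∅⟩ is a better tight CE. ∎

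## C Conflict-Minimal and Commonality-Maximal Explanations

### C.1 The reduction

*A convention in Theorem 8.* Query emptiness may be phrased so that b has to occur in 𝒲. That version reduces to ours as follows. For each σ ∈ Σ, add a new name Y_σ to Σ. Add the GCIs Y_σ ⊓ G ⊑ G′ and Y_σ ⊑ ∃u.σ, or Y_σ ⊑ ∃u.∃σ.⊤ if σ is a role, where u and G′ are new. Then ask for G′(b).

An old hypothesis that uses σ extends to a new one by adding Y_σ(b). A new hypothesis contains some Y_σ(b), so σ is satisfiable, and its part over the old signature entails G(b). If that part omits b, then 𝒯₀ ⊨ ⊤ ⊑ G, and σ(b) or σ(b,e) alone is a hypothesis.

**Proof of Lemma 9.** Replace each concept name X ∈ Σ by a new name X′, in 𝒯₀ and in the goal, and add X ⊑ X′. This preserves the hypotheses. So we may assume that the concept names of Σ are input names and that G ∉ Σ. For EL⊥, we may also assume that ⊥ occurs only as an entire right-hand side.

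Let R be the set of role names in 𝒯₀ or Σ. Take new concept names N, P, Q, Y, Z and new roles s, t. Define 𝒯₁ from 𝒯₀ as follows.

- For EL⊥, replace ⊥ by Z, and add ∃r.Z ⊑ Z for r ∈ R.
- For ALC, add the disjunct Z to every right-hand side, and add ∃r.Z ⊑ Z and Z ⊑ ∀r.Z for r ∈ R.

With X and r ranging over the concept and role names of Σ, set

- 𝒯 = 𝒯₁ ∪ {Y ⊑ Z ⊓ Q, Z ⊑ G, N ⊓ G ⊑ Q, P ⊓ Z ⊓ ∃t.Y ⊑ ⊥},
- 𝒥 = {Y(a), N(a), t(a,a), s(a,a′), P(a′)} ∪ {X(a) | X ∈ Σ} ∪ {r(a,a) | r ∈ Σ},
- α = P(b) and 𝒜 = 𝒥 ∪ {α},
- D = Y ⊓ N ⊓ ∃t.Y ⊓ ∃s.P ⊓ ⨅_X X ⊓ ⨅_r ∃r.Y,
- C = Q ⊓ ∃s.P ⊓ ∃t.D.

We call P ⊓ Z ⊓ ∃t.Y ⊑ ⊥ the *guard*. Two observations apply to any non-empty ABox ℬ over sig(𝒜).

**(O1)** Define an interpretation ℬ⁺ on the individuals of ℬ. Interpret N, P, Y, s, t as asserted, and make all other concept and role names universal. This is a model of 𝒯 and ℬ, unless ℬ contains P(e), t(e,f) and Y(f) for some e, f.

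**(O2)** If ℬ is consistent and entails C(e), then it contains Y(e) or N(e). Moreover, e satisfies ∃s.P ⊓ ∃t.D in ℬ itself, read as an interpretation. In particular, the empty ABox entails no C(e).

To see (O2), take a faithful model and reset Q to Y ⊔ (N ⊓ G), which leaves it a model. All concept names in D are input names. Every filler of an existential restriction in C has P or Y as a conjunct, so only individuals can witness it.

By (O1), 𝒜 is consistent. Clearly 𝒥 entails C(a). By (O2), 𝒥 is a justification and 𝒜 does not entail C(b). So we have a CP.

*The explanation E.* Let ℋ = 𝒥 ∪ {Y(b), s(b,a′), t(b,a)}. Obtain a pattern by replacing each individual e by a variable x_e. Let **d** undo this replacement, and let **c** do the same except that x_b goes to a. The copy of 𝒥 is q_com.

Then q(**c**) = 𝒥, and the pattern entails C(x_b). By (O1) and (O2), ℋ is a consistent justification for C(b). Since ℋ ∪ {α} violates the guard, {α} satisfies C5. This defines the tight CE E.

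*Item 1.* Let 𝒲 be a hypothesis, renamed to avoid a and a′, and let ℳ be a model of 𝒯₀,𝒲. We first show that 𝒯,𝒲 ⊨ G(b). Let ℐ be a model of 𝒯,𝒲.

For EL⊥, consider the direct product ℐ × ℳ. An EL concept holds at a pair exactly if it holds at both components. The GCIs of 𝒯₀ without ⊥ hold in both factors, and the others have empty left-hand sides in ℳ. So the product is a model of 𝒯₀,𝒲, and b satisfies G in ℐ.

For ALC, we are done if b satisfies Z in ℐ. Otherwise, note that no R-edge joins Z and its complement, so the complement induces a model ℐ′ of 𝒯₀. In the disjoint union of ℐ′ and ℳ, interpret the individuals outside Z as in ℐ′ and the others as in ℳ. No assertion of 𝒲 mixes the two kinds. This is thus a model of 𝒯₀,𝒲, and again b satisfies G in ℐ.

Now take a minimal 𝒲′ ⊆ 𝒲 with 𝒯,𝒲′ ⊨ G(b), and put

ℋ′ = 𝒜 ∪ {N(b), s(b,b), t(b,a)} ∪ 𝒲′.

Turn ℋ′ into a pattern as before, except that s(b,b) and P(b) become s(x_b,y) and P(y). Let **d** send x_e to e and y to b. Let **c** send x_a′ and y to a′, and all other variables to a. Then q(**c**) = 𝒥, **d** maps the atoms bijectively onto ℋ′, and the pattern entails C(x_b). Let q_com consist of the atoms that **d** maps into 𝒜.

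It remains to show that ℋ′ is consistent and a justification. Suppose that 𝒲″ ⊆ 𝒲′ and that 𝒯,𝒲″ has a model with b outside Z. Form its disjoint union with 𝒥⁺, where a and a′ are interpreted. Make P(b), N(b), s(b,b) and t(b,a) true, and reset Q to Y ⊔ (N ⊓ G). The guard still holds because b is outside Z. We obtain a model of 𝒯 and (ℋ′∖𝒲′) ∪ 𝒲″.

Apply this to 𝒲″ = 𝒲′ and to ℳ, with all new names empty. It shows that ℋ′ ⊇ 𝒜 is consistent, so the conflict is empty.

Next, for β ∈ 𝒲′, apply it to a model of 𝒯,𝒲′∖{β} with b outside G. Then b is outside Z and Y, and ends up outside Q. Thus β is necessary for C(b). All other assertions of ℋ′ are necessary by (O2). The CE is therefore tight.

*Item 2.* Let ℬ = ℋ_E′. This ABox is over sig(𝒜) and entails C(b). Under either assumption on E′, there is a model ℐ of 𝒯, ℬ and P(b). Since b satisfies ∃t.Y, the guard puts b outside Z.

Call an individual of ℬ *bad* if it satisfies Z in ℐ, and *good* otherwise. Let 𝒲 consist of the Σ-assertions of ℬ that mention only good individuals. The complement of Z is closed under R-successors, so it induces a model of 𝒯₀,𝒲.

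Suppose that some model ℳ of 𝒯₀,𝒲 has b outside G. Extend ℳ by one new element for each bad individual, which now denotes that element. Interpret the names as follows.

- N, P, Y, s and t hold exactly as asserted in ℬ.
- Z consists of the new elements.
- The new elements are added to G and to all concept names of 𝒯₀ and Σ, and Q equals G.
- Each r ∈ R gains all edges between new elements. For EL⊥, it also gains all edges from new to old elements.

This satisfies ℬ, because no Σ-role assertion leads from a good to a bad individual, and for ALC none leads from a bad to a good one.

Old elements have no new R-successors, so they satisfy 𝒯₁. New elements satisfy every right-hand side of 𝒯₁. The name Y is asserted only for bad individuals, so Y ⊑ Z ⊓ Q holds. The GCIs Z ⊑ G and N ⊓ G ⊑ Q hold by construction. A violation of the guard would require P(e), t(e,f), Y(f) ∈ ℬ with e bad, which ℐ excludes.

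We have built a model of 𝒯,ℬ with b outside Q, contradicting the entailment of C(b). Hence 𝒲 is a hypothesis. ∎

### C.2 Upper bounds

Let sub be the set of subconcepts of 𝒯 and C. The *type* of an element is the set of members of sub that it satisfies. The set Tp of types realized in models of 𝒯 is computable in exponential time, by one satisfiability test per subset of sub.

Let τ map a set of individuals to Tp. An assertion X(e) *fits* τ if X ∈ τ(e) or X ∉ sub. An assertion r(e,f) *fits* τ if

- for all ∃r.D ∈ sub, D ∈ τ(f) implies ∃r.D ∈ τ(e), and
- for all ∃r⁻.D ∈ sub, D ∈ τ(e) implies ∃r⁻.D ∈ τ(f).

The following lemma is standard.

**Lemma 16.** *Let ℬ be an ABox over the domain of τ. All its assertions fit τ if and only if 𝒯,ℬ has a model in which every e in that domain has type τ(e).*

*Proof.* Assertions true in such a model fit τ. Conversely, for each e take a model of 𝒯 that realizes τ(e), and let e denote a realizing element. Form the disjoint union and add the assertions of ℬ. By induction on sub, no element changes its type: by fitting, a new edge only witnesses existential restrictions that were already true. ∎

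**Proof of Lemma 10.** For 𝒮,ℱ ⊆ 𝒜, call (𝒮,ℱ) *feasible* if some CE E′ has 𝒮 ⊆ com(E′) and conf(E′) ⊆ ℱ. The given CE E is commonality-maximal exactly if no (𝒮,𝒜) with 𝒮 larger than com(E) is feasible. It is conflict-minimal exactly if no (∅,ℱ) with ℱ smaller than conf(E) is feasible.

Extend Ind to Ind⁺ by a fresh individual e_t for each t ∈ Tp. Extend any τ: Ind → Tp by τ(e_t) = t. For 𝒥 ⊆ 𝒜, let ℋ(𝒥,τ) contain all assertions over sig(𝒥) and Ind⁺ that fit τ.

**Claim.** *(𝒮,ℱ) is feasible if and only if there are a justification 𝒥 ⊆ 𝒜 for C(a) and a map τ: Ind → Tp such that*

1. *all assertions of 𝒜∖ℱ fit τ;*
2. *𝒮 ⊆ ℋ(𝒥,τ) and sig(ℋ(𝒥,τ)) = sig(𝒥);*
3. *𝒯,ℋ(𝒥,τ) ⊨ C(b).*

The conditions suffice by Lemmas 16 and 4. Conversely, let E′ witness feasibility, and let ℐ be a model of 𝒯 and ℋ_E′ ∪ (𝒜∖ℱ). Take 𝒥 = 𝒥_E′ and read τ off ℐ. Let h fix Ind and send each fresh individual of type t to e_t. Then 𝒮 ⊆ h(ℋ_E′) ⊆ ℋ(𝒥,τ), and h(ℋ_E′) has signature sig(𝒥). Together with F1, this gives the three conditions and proves the claim.

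There are exponentially many tuples (𝒮,ℱ,𝒥,τ), and each ℋ(𝒥,τ) has at most exponential size. Everything except condition 3 can be checked in exponential time. For EL⊥, so can condition 3.

For ALCI, Lemma 16 shows that condition 3 fails exactly if ℋ(𝒥,τ) fits some τ′: Ind⁺ → Tp with C ∉ τ′(b). To certify that E is optimal, guess such a τ′ for every improving tuple that passes the other checks. The certificate has exponential size and can be checked in exponential time, which gives NExpTime.

If 𝒯 and C are fixed, then Tp is fixed and ℋ(𝒥,τ) has polynomial size. Optimality is refuted by guessing one tuple and making polynomially many entailment tests. ∎

### C.3 Consequences

**Proof of Theorems 11 and 12.** Lemmas 5 and 10 give the upper bounds. In EL, all conflict sets are empty, and hardness for commonality is shown in Appendix D.

The CE of Lemma 9 is optimal, for either criterion and either order, exactly if there is no hypothesis. Theorem 8 therefore gives the lower bounds with fresh individuals.

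Without fresh individuals, we apply Lemma 9 to problems that have a hypothesis mentioning at most b whenever they have one at all.

- For EL⊥, take a CNF φ, let Σ consist of the names X_ℓ, and use the GCIs X_ℓ ⊑ K_j for ℓ ∈ c_j, K₁ ⊓ … ⊓ K_m ⊑ G, and X_v ⊓ X_¬v ⊑ ⊥. A hypothesis exists exactly if φ is satisfiable.
- For ALC, take Σ = ∅ and add ⊤ ⊑ G to a given TBox, with G new. The empty ABox is a hypothesis exactly if that TBox is satisfiable.

All reductions obtained from Lemma 9 are robust. ∎

**Proof of Corollary 13.** Apply Lemma 9 to the family in Theorem 8. By Item 1, every commonality-maximal CE E′ has commonality 𝒜. By Item 2, ℋ_E′ contains a hypothesis, and so has at least 2ⁿ − 1 assertions. ∎

## D Fixed TBoxes

**Proof of Theorem 14.** Lemmas 5 and 10 give the upper bounds. For hardness, consider the EL axioms

- ∃o.V ⊑ V and ∃l.V ⊓ ∃r.V ⊑ V,
- ∃f.O ⊓ ∃p.⊤ ⊓ ∃n.⊤ ⊑ O,
- ∃p.V ⊓ ∃n.V ⊑ G (the *clash rule*) and ∃f.G ⊑ G,
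- M ⊓ O ⊓ V ⊑ G (the *M-rule*),
- Y ⊓ G ⊑ Q and Y ⊓ M ⊑ Q.

For EL⊥, add N ⊓ G ⊑ ⊥. For ALC, add both this and U ⊑ ∀p.V ⊔ ∀n.V. With ρ ranging over o, l, r, f, p, n, the fixed concept is

C = Q ⊓ ∃t.(V ⊓ O ⊓ G ⊓ U) ⊓ ∃t.⨅_ρ ∃ρ.⊤.

Let Ψ = ∃x₁…x_k ∀y₁…y_m φ, where k ≥ 1 and φ is built from literals by binary ∧ and ∨. Truth of Ψ is Σ₂ᵖ-hard, and NP-hard for m = 0. For EL and EL⊥ we take m = 0.

Use the literals and subformulas as individuals. The ABox 𝒜 consists of:

- o(ψ,ψ₁), o(ψ,ψ₂) for each subformula ψ = ψ₁ ∨ ψ₂;
- l(ψ,ψ₁), r(ψ,ψ₂) for each subformula ψ = ψ₁ ∧ ψ₂;
- f(uᵢ,uᵢ₊₁), p(uᵢ,xᵢ), n(uᵢ,¬xᵢ), V(xᵢ), V(¬xᵢ) for i ≤ k;
- U(vⱼ), p(vⱼ,yⱼ), n(vⱼ,¬yⱼ) for j ≤ m;
- f(a,u₁), M(u₁), o(u₁,φ), O(uₖ₊₁), G(a);
- the set ℒ = {Y(a), t(a,w), t(a,w′), V(w), O(w), G(w), U(w)} ∪ {ρ(w′,w′) | ρ as above};
- M(b), N(b), t(b,w), t(b,w′).

Let ℬ ⊆ 𝒜 ∪ {Y(b)}. A *choice* σ selects p or n for each individual asserted to be in U. Obtain ℬ_σ by adding V at the successors along the selected roles and closing under the EL axioms. This never derives G(b), so ℬ_σ is a model. Every model of 𝒯,ℬ receives a homomorphism from some ℬ_σ. Hence ℬ entails an EL concept at an individual exactly if it holds there in every ℬ_σ. For m = 0, the choice has no effect.

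In particular, we have a CP, and 𝒜 ∪ {Y(b)} is consistent and does not entail G(b). Nothing is derived at w or w′. So ℬ ⊆ 𝒜 entails C(a) exactly if it contains ℒ and entails G(a). The assertions about b play no part in this. With Γ = sig(ℒ) = sig(𝒜)∖{M,N}, a justification for C(a) in 𝒜 thus has signature Γ ∪ {M} if it contains M(u₁), and Γ otherwise.

**Claim.** *Ψ is true if and only if some justification 𝒥 ⊆ 𝒜 for C(a) contains M(u₁).*

(⇒) Let θ be an assignment to the xᵢ that witnesses Ψ. Obtain ℬ from 𝒜 by removing G(a) and all V(ℓ) with ℓ false under θ. Every ℬ_σ contains V(φ), V(u₁) and O(u₁), and thus G(u₁) and G(a). So ℬ entails C(a). The clash rule applies at no uᵢ, so ℬ∖{M(u₁)} does not. Any justification inside ℬ therefore contains M(u₁).

(⇐) By minimality, 𝒥∖{M(u₁)} does not entail G(a). So for some choice, the derivation of G(a) from 𝒥 needs the M-rule at u₁. It follows that f(a,u₁) ∈ 𝒥 and that O(u₁) is derived. The latter forces 𝒥 to contain all f-, p- and n-assertions leaving u₁,…,u_k.

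Consequently, 𝒥 contains neither G(a) nor any pair V(xᵢ), V(¬xᵢ), since either would yield G(a) without M(u₁). Choose an assignment θ to the xᵢ that satisfies every literal ℓ with V(ℓ) ∈ 𝒥.

Given any assignment to the yⱼ, let σ select p at vⱼ exactly if yⱼ is true. In 𝒥_σ, a literal or subformula satisfies V only if it is true. So the clash rule applies at no uᵢ, and G(a) must come from the M-rule. This requires V(φ), so φ is true. The claim follows.

Let 𝒜_Γ be the set of assertions of 𝒜 over Γ. Let E be the CE that Lemma 4 constructs from

𝒥_E = ℒ ∪ {G(a)} and ℋ_E = 𝒜_Γ ∪ {Y(b), G(b)}.

It has commonality 𝒜_Γ and difference {Y(b), G(b)}. Its conflict set is empty for EL. Otherwise it is {N(b)}, because every ABox without N is consistent.

Suppose Ψ is true. Apply Lemma 4 to a justification containing M(u₁), to ℋ = (𝒜∖{N(b)}) ∪ {Y(b)}, and to ℱ = ∅. Here Q(b) follows from Y(b) and M(b). The resulting CE has a strictly larger commonality, difference {Y(b)} and empty conflict. It uses no fresh individuals.

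Suppose Ψ is false, and let E′ be any CE. Then ℋ_E′ has signature Γ, so com(E′) ⊆ 𝒜_Γ. Any model of 𝒯,ℋ_E′ remains one if M is emptied and Q is reset to Y ⊓ G. Hence ℋ_E′ entails Y(b) and G(b). By F2, Y(b) ∈ diff(E′). The difference has a second element, since 𝒜 ∪ {Y(b)} does not entail G(b). If N ⊓ G ⊑ ⊥ is present, then N(b) ∈ conf(E′). Thus E is optimal in every sense. This proves the lower bounds.

Finally, every CE for this CP has Y(b) in its difference: reset Q to Y ⊓ (G ⊔ M) in a faithful model. A difference-minimal CE therefore has difference {Y(b)} exactly if Ψ is true. This proves the statement of Theorem 7 about computation in EL. ∎

## E Other Variants

**Proof of Theorem 15.**

*Semantic CEs.* Following [6, Lemma 5], let 𝒜* contain all assertions over Ind that ⟨𝒯,𝒜⟩ entails. By F2 and disjoint unions, any other entailed assertion has the form X(e) with 𝒯 ⊨ ⊤ ⊑ X. Such an X occurs in no justification, and hence in no CE. So Lemmas 4, 5 and 10 apply with justifications and commonalities drawn from 𝒜*, and conflicts still drawn from 𝒜. Computing 𝒜* takes polynomially many entailment tests, which is within all stated bounds.

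For the lower bounds, replace every concept name X in 𝒯 and C by ∃u_X.⊤, with u_X a new role, and add X ⊑ ∃u_X.⊤. For ABoxes without the new roles, this preserves consistency and entailment of the concept. In one direction, interpret u_X as the identity on X. In the other, reset X to ∃u_X.⊤.

All concept names are now input names, so by F2 the new KB entails only the assertions in 𝒜. Its semantic CEs are exactly the syntactic CEs of the original CP.

*Lower bounds for V1–V3.* A tight CE is an explanation under each variant, and an explanation under any variant is a weak CE. The robust reductions of Appendices B and C therefore apply unchanged.

*Upper bounds for V1.* If E′ is anchored, map each variable to x[e,f], where e and f are its two instances. By F1, the pattern of 𝒥_E′⊗ℋ_E′ entails C(x[a,b]). With h as in Lemma 10, the map x[e,f] ↦ x[e,h(f)] transfers this entailment to the pattern of 𝒥⊗ℋ(𝒥,τ). It thus suffices to add this entailment test to Lemmas 5 and 10. In Lemma 10, it is decided or refuted in the same way as condition 3.

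*Upper bounds for V2 and V3.* For a finite set R of links, let R₁ and R₂ be its left and right projections. Say that R *works* if 𝒯,R₁ ⊨ C(a) and 𝒯,R₂ ⊨ C(b). This property passes to supersets.

The two instances of each atom of an explanation form a link, and the resulting set R works. Under V2, it stops working when all links with any one left component α ∈ R₁ are deleted. Under V3, it is a minimal working set. Conversely, if R₂ ∪ (𝒜∖ℱ) is consistent, the construction in Lemma 4 turns such a set into an explanation with commonality R₂ ∩ 𝒜, difference R₂∖𝒜 and conflict within ℱ. In the cases of Lemma 5 that concern differences or exclude fresh individuals, we simply guess R ⊆ 𝒥⊗ℋ.

It remains to decide feasibility of (𝒮,ℱ) with fresh individuals. We use types from several models at once. A *scheme* consists of the following data.

- A set 𝒥 ⊆ 𝒜 and sets of links L₁,…,L_m. For V2, 𝒥 = {α₁,…,α_m}, and Lᵢ contains all links with left component αᵢ. For V3, 𝒮 = {β₁,…,β_m}, and Lᵢ consists of one link with right component βᵢ.
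- Maps τ₀,…,τ_m from Ind to Tp. We introduce a fresh individual e_t for each tuple t = (t₀,…,t_m) of types, and set τᵢ(e_t) = tᵢ.
- For each i ≥ 1, a set of links Bᵢ of one of two kinds. The first kind contains all links whose left component lies in a given 𝒜ᵢ ⊆ 𝒜 with 𝒯,𝒜ᵢ ⊭ C(a). The second contains all links whose right component fits τᵢ, and requires C ∉ τᵢ(b).

No subset of Bᵢ works; for the second kind this follows from Lemma 16. Let R* contain all links (α,β) such that α ∈ 𝒥, β fits τ₀, and (α,β) ∈ Lᵢ ∪ Bᵢ for every i. The scheme *succeeds* if 𝒜∖ℱ fits τ₀, the left projection of R* is 𝒥, its right projection contains 𝒮, and R* works.

Suppose a scheme succeeds. By Lemma 16, the right projection of R* is consistent together with 𝒜∖ℱ. No R*∖Lᵢ works, since it is contained in Bᵢ. For V2, R* itself therefore witnesses feasibility. For V3, any minimal working subset of R* contains every Lᵢ, and so witnesses feasibility.

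Conversely, let R witness feasibility. Take 𝒥 = R₁, and for V3 choose the Lᵢ inside R. Let ℐ₀ be a model of 𝒯 and R₂ ∪ (𝒜∖ℱ). No R∖Lᵢ works, which leaves two cases for each i.

- If its left projection does not entail C(a), use that projection as 𝒜ᵢ and put ℐᵢ = ℐ₀.
- Otherwise, let ℐᵢ be a model of 𝒯 and its right projection with b outside C, and use the second kind of Bᵢ.

Read τᵢ off ℐᵢ. Let h fix Ind and send each fresh individual to e_t, where t lists its types in ℐ₀,…,ℐ_m. For (α,β) ∈ R, the assertion h(β) fits τ₀. The link (α,h(β)) lies in Lᵢ if (α,β) does, and in Bᵢ otherwise. So it belongs to R*. Since h fixes 𝒮 and b, the scheme succeeds by F1.

As m ≤ |𝒜|, there are exponentially many schemes, and each R* has at most exponential size. The only entailment test on an exponentially large ABox is that for C(b). It is handled like condition 3 in Lemma 10, which gives ExpTime for EL⊥ and NExpTime for ALCI. ∎

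**The case of EL under V2 and V3.** An explanation E fails to be subset difference-minimal exactly if ℬ = 𝒜 ∪ (diff(E)∖{δ}) entails C(b) for some δ ∈ diff(E). Necessity is immediate. For sufficiency, 𝒜⊗ℬ works, and any minimal working subset gives an explanation with difference inside diff(E)∖{δ}, since consistency is automatic in EL. The condition can be tested in polynomial time.
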